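\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wt}{\widetilde}
\newcommand{\xone}{X^{(1)}}
\newcommand{\done}{D^{(1)}}
\newcommand{\gs}{\mathfrak{g}^*}

\begin{document}

\title{A Short Verification Proof for\\ Optimal Investment, Liability Ratio, and Dividend Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
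\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \cite{JXZ}, which solves an
infinite-horizon dividend problem for an insurer with power utility in a jump-diffusion model
with constant coefficients. We keep their admissible strategies and their two parameter
conditions, which make the candidate liability ratio non-negative and the candidate dividend
rate positive. The proof consists of one moment computation, one integration by parts, and
Jensen's inequality. It is a reduced form of the classical martingale method, and it needs no
Bellman equation, transversality condition, dual problem, or martingale representation.
The argument also covers log utility. Provided the candidate dividend rate is positive, it
extends to the case in which no underwriting is optimal.
\end{abstract}

\noindent\textbf{Keywords}: Budget Inequality; Jensen's Inequality; Jump Diffusion; Optimal Dividend

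\section{Introduction}
\label{sec:intro}

How an insurer should pay dividends is among the oldest control problems of actuarial science;
see \cite{Schmidli} for an account of the field. \cite{JXZ} consider an insurer who also chooses
her investment and the size of her insurance book, and who values dividends by a power utility
with relative risk aversion $\eta$. They show that, under two conditions on the parameters,
constant proportions are optimal. As in the consumption problem of \cite{Merton}, the candidate
is easy to find and the work lies in the verification. When $\eta>1$, the candidate value
function is infinite at zero wealth, its stochastic integral need not be a supermartingale, and
transversality can fail. We review three ways around these obstacles.

First, one may perturb the problem. \cite{KLSS} attach a payoff to bankruptcy, and \cite{DN}
perturb the candidate value function. \cite{HHJ} add $\epsilon$ times the candidate optimal
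consumption to every consumption stream, and obtain a brief proof for all admissible strategies
in the Black--Scholes model. \cite{JXZ} carry this idea over to the insurer's problem. Theirs is
the only proof of their theorem that we have found in the literature.

Second, one may identify the value function before verifying anything. \cite{BDFG} do so in the
Black--Scholes model with $\eta>1$, by homogeneity and the dynamic programming principle.

Last, there is the martingale method of \cite{KLS} and \cite{CH}, which combines a budget
inequality with the concavity of the utility; an appendix of \cite{HHJ} discusses it for
Merton's problem. The use of marginal utility at the optimum as a state-price density is
developed in \cite{DS}. For finite horizons and models with jumps, see \cite{Kallsen} and the
verification via deflators in \cite{Nutz}. \cite{ZC} apply the martingale method to an insurer's
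terminal wealth. Closest to our work is \cite{CS}, who include consumption on a finite horizon
and obtain the same equation for the liability ratio and a budget inequality of the kind used
below.

In this paper, we prove Theorem 4.1 of \cite{JXZ} under its original hypotheses:
$\eta>0$, $\eta\ne1$, $C\ge0$, and $\psi>0$, where the constants $C$ and $\psi$ are given in
\eqref{eq:C} and \eqref{eq:psi}. The idea is to measure an arbitrary dividend stream $D$ against
the stream $\done$ that the candidate pays from unit wealth. Under an explicit probability
measure, the objective is a constant times the expected utility of the ratio $D/\done$, and the
mean of this ratio is at most the initial wealth. By Jensen's inequality, a constant ratio is
best.

The principle behind this proof belongs to the martingale method. Using the optimal wealth as
the unit of account, with a measure weighted by wealth times marginal utility, is also a known
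device; see \cite{KS} and, for a related change of measure, \cite{GR}. Our contribution is the
reduction of the whole theorem to the moment identity \eqref{eq:moment} and a single product
rule. We never compute the drift of the deflator from its definition, and we never optimize over
the dividend rate. The perturbed problem, the original problem, and the problem over constant
strategies are solved by the same inequality. We use no result of \cite{JXZ}, and only textbook
stochastic calculus, as in \cite{Protter}.

Section \ref{sec:model} recalls the model, and Section \ref{sec:const} constructs the candidate.
Section \ref{sec:veri} proves the theorem and compares the proof with earlier ones.
Section \ref{sec:con} concludes.

\section{Problem Formulation}
\label{sec:model}

\subsection{The Markets}

Let $W=(W^{(1)},W^{(2)})$ be a standard Brownian motion and $N$ an independent Poisson process
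with intensity $\lambda>0$. We work with their augmented natural filtration and write
$\wt N_t=N_t-\lambda t$. The interest rate is $r$ and the premium rate per policy is $p$. The
stock price $S$ and the cumulative claims per policy $R$ follow
\[
\dd S_t=S_t\big(\mu\,\dd t+\sigma\,\dd W^{(1)}_t\big),\qquad
\dd R_t=\alpha\,\dd t+\beta\rho\,\dd W^{(1)}_t+\beta\sqrt{1-\rho^2}\,\dd W^{(2)}_t+\gamma\,\dd N_t .
\]
All coefficients are constant, with $\sigma,\beta,\gamma>0$ and $|\rho|<1$. Set
\begin{equation}
\label{eq:C}
\Lambda:=\frac{\mu-r}{\sigma},\qquad C:=p-\alpha+\beta\rho\Lambda-\lambda\gamma .
\end{equation}
The further standing assumptions of \cite{JXZ}, such as $\mu>r$ and $p>\alpha+\lambda\gamma$,
play no role below.

\subsection{The Insurer's Strategies and Wealth Process}

A strategy $u=(\pi,\kappa,D)$ specifies the fraction $\pi$ of wealth held in the stock, the
number $\kappa$ of policies per unit of wealth, and the dividend rate $D$. For
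$y=(\pi,\kappa)\in\Rb^2$, put
\[
m(y):=r+(\mu-r)\pi+(p-\alpha)\kappa,\qquad
v(y):=\big(\sigma\pi-\beta\rho\kappa,\;-\beta\sqrt{1-\rho^2}\,\kappa\big).
\]
With $y_t=(\pi_t,\kappa_t)$, wealth evolves by
\begin{equation}
\label{eq:dX}
\dd X_t=X_{t-}\big(m(y_t)\,\dd t+v(y_t)\cdot\dd W_t-\gamma\kappa_t\,\dd N_t\big)-D_t\,\dd t,
\qquad X_0=x>0 .
\end{equation}

\begin{definition}
The set $\Ac(x)$ of admissible strategies consists of the predictable $u$ such that
\eqref{eq:dX} has a unique strong solution $X\ge0$ and, for all $t\ge0$,
\[
\int_0^t\pi_s^2\,\dd s<\infty,\qquad 0\le\kappa_t<1/\gamma,\qquad D_t\ge0,\qquad
\Eb\int_0^tD_s\,\dd s<\infty .
\]
A constant strategy $(\pi_c,\kappa_c,\xi_c)\in\Ac_c:=\Rb\times[0,1/\gamma)\times[0,\infty)$ is
the strategy $\pi_t=\pi_c$, $\kappa_t=\kappa_c$, $D_t=\xi_cX_{t-}$.
\end{definition}

Within $\dd t$-integrals we do not distinguish a process from its left limits.

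\subsection{The Problem}

Fix $\delta>0$ and $\eta>0$. Let $U(s)=s^{1-\eta}/(1-\eta)$ if $\eta\neq1$ and $U(s)=\ln s$ if
$\eta=1$, with $U(0)=U(0+)$. Define
\[
J(x;u):=\Eb\int_0^\infty e^{-\delta t}U(D_t)\,\dd t,\qquad
V(x):=\sup_{u\in\Ac(x)}J(x;u),\qquad V_c(x):=\sup_{u\in\Ac_c}J(x;u).
\]
As in the statement and proof of Theorem 4.1 of \cite{JXZ}, there is no separate payoff at ruin.

\section{Analysis of Constant Strategies}
\label{sec:const}

For constants $a\in\Rb$, $b\in\Rb^2$, and $q>0$, the linear equation
\begin{equation}
\label{eq:geo}
\dd Z_t=Z_{t-}\big(a\,\dd t+b\cdot\dd W_t+(q-1)\,\dd\wt N_t\big),\qquad Z_0=1,
\end{equation}
has the unique solution
$Z_t=\exp\big((a-\frac12|b|^2-\lambda(q-1))t+b\cdot W_t\big)\,q^{N_t}$. The Gaussian and Poisson
generating functions give $\Eb Z_t=e^{at}$. Under a constant strategy, $X/x$ is such a process,
so constant strategies are admissible.

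The candidate is obtained by maximizing the concave function
\[
g(y):=m(y)-\frac{\eta}{2}|v(y)|^2+\lambda\big(U(1-\gamma\kappa)-U(1)\big),
\qquad y=(\pi,\kappa),\quad\kappa<1/\gamma .
\]

\begin{proposition}
\label{prop:foc}
Let $C\ge0$. The function
\[
h(\kappa):=C-\eta\beta^2(1-\rho^2)\kappa-\lambda\gamma\big((1-\gamma\kappa)^{-\eta}-1\big)
\]
has a unique zero $\kappa_c^*$ in $[0,1/\gamma)$. Put
$\pi_c^*:=\Lambda/(\eta\sigma)+\rho\beta\kappa_c^*/\sigma$. Then $y^*:=(\pi_c^*,\kappa_c^*)$
maximizes $g$ and, with $v^*:=v(y^*)$ and $j:=1-\gamma\kappa_c^*$,
\begin{equation}
\label{eq:foc}
m(y)-\eta\,v^*\cdot v(y)-\lambda\gamma\kappa\,j^{-\eta}=r
\qquad\text{for all }y=(\pi,\kappa)\in\Rb^2 .
\end{equation}
\end{proposition}

\begin{proof}
The function $h$ is continuous and decreases strictly from $h(0)=C\ge0$ to $-\infty$. On the line
$\sigma\pi-\beta\rho\kappa=\Lambda/\eta$, differentiation gives $\nabla g=(0,h(\kappa))$. Hence
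$\nabla g(y^*)=0$, and $y^*$ is a maximizer by concavity. Since $m-r$ and $v$ are linear, the
left side of \eqref{eq:foc} equals $r+\nabla g(y^*)\cdot y$.
\end{proof}

Define
\begin{equation}
\label{eq:psi}
\gs:=g(y^*),\qquad \psi:=\frac{\delta-(1-\eta)\gs}{\eta}.
\end{equation}
When $\psi>0$, the candidate is $u_c^*:=(\pi_c^*,\kappa_c^*,\psi)\in\Ac_c$. This is the strategy
in Proposition 3.2 of \cite{JXZ}. From unit initial wealth, its wealth and dividend rate are
\begin{equation}
\label{eq:X1}
\xone_t=\exp\Big(\big(m(y^*)-\psi-\tfrac12|v^*|^2\big)t+v^*\cdot W_t\Big)\,j^{N_t},
\qquad \done_t=\psi\xone_t .
\end{equation}

\begin{proposition}
\label{prop:moment}
Let $C\ge0$ and $\psi>0$. Then
\begin{equation}
\label{eq:moment}
\Eb\big[e^{-\delta t}(\xone_t)^{1-\eta}\big]=e^{-\psi t},\qquad t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:X1} and the two generating functions, $\Eb[(\xone_t)^{1-\eta}]=e^{\ell t}$ with
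\[
\ell=(1-\eta)\big(m(y^*)-\psi-\tfrac12|v^*|^2\big)+\tfrac12(1-\eta)^2|v^*|^2+\lambda(j^{1-\eta}-1)
=(1-\eta)(\gs-\psi)=\delta-\psi. \qedhere
\]
\end{proof}

\section{Verification for Admissible Strategies}
\label{sec:veri}

\subsection{Notations}

For $\epsilon\ge0$, the perturbed objective of \cite{JXZ} and its value function are
\[
J_\epsilon(x;u):=\Eb\int_0^\infty e^{-\delta t}\,U\big(D_t+\epsilon\done_t\big)\,\dd t,
\qquad V_\epsilon(x):=\sup_{u\in\Ac(x)}J_\epsilon(x;u).
\]
They take $\epsilon>0$. We also allow $\epsilon=0$, so that $V_0=V$. Define a positive process
$Y$ and a measure $\Qb$ on $\Omega\times[0,\infty)$ by
\[
Y_t:=e^{-\delta t}(\xone_t)^{-\eta},\qquad
\Qb(\dd\omega,\dd t):=Y_t\done_t\;\Pb(\dd\omega)\,\dd t .
\]
By \eqref{eq:moment}, $\Qb$ has total mass $\int_0^\infty\psi e^{-\psi t}\,\dd t=1$.

\subsection{Main Results}

\begin{theorem}[\citealp{JXZ}, Theorem 4.1]
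\label{thm:main}
Let $\eta>0$, $\eta\ne1$, $C\ge0$, and $\psi>0$. Then, for all $x>0$ and $\epsilon\ge0$,
\[
V_\epsilon(x)=J_\epsilon(x;u_c^*)=V_c(x+\epsilon)=\frac{\psi^{-\eta}}{1-\eta}\,(x+\epsilon)^{1-\eta}.
\]
\end{theorem}

\begin{proof}
Take $u\in\Ac(x)$ with wealth $X$, and put $\Theta:=D/\done\ge0$.

\emph{Step 1. The $\Qb$-mean of $\Theta$ is at most $x$.}
By \eqref{eq:X1}, $Y$ solves \eqref{eq:geo} with $b=-\eta v^*$, $q=j^{-\eta}$, and some constant
drift $a=k$. Its covariation with $X$ is therefore
\[
\dd[X,Y]_t=-Y_{t-}X_{t-}\big(\eta\,v^*\cdot v(y_t)\,\dd t+\gamma\kappa_t(j^{-\eta}-1)\,\dd N_t\big).
\]
The product rule gives
\begin{align*}
\dd(Y_tX_t)+Y_tD_t\,\dd t
&=Y_tX_t\big(k+m(y_t)-\eta\,v^*\cdot v(y_t)-\lambda\gamma\kappa_tj^{-\eta}\big)\,\dd t+\dd M_t,\\
\dd M_t&:=Y_{t-}X_{t-}\Big(\big(v(y_t)-\eta v^*\big)\cdot\dd W_t
+\big((1-\gamma\kappa_t)j^{-\eta}-1\big)\,\dd\wt N_t\Big),
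\end{align*}
with $M_0=0$. The process $M$ is a local martingale, because $Y_-X_-$ is locally bounded,
$\kappa$ is bounded, and $\int_0^t\pi_s^2\,\dd s<\infty$. By \eqref{eq:foc}, the strategy drops
out of the drift:
\begin{equation}
\label{eq:product}
\dd(Y_tX_t)+Y_tD_t\,\dd t=(k+r)\,Y_tX_t\,\dd t+\dd M_t .
\end{equation}
For $u=u_c^*$ and $x=1$, this says that $Y\xone$ solves an equation of the form \eqref{eq:geo}
with $a=k+r-\psi$. Its mean is $e^{-\psi t}$ by \eqref{eq:moment}, so $k+r=0$.

Return to the arbitrary strategy $u$. Since $YX\ge0$, \eqref{eq:product} yields
$\int_0^tY_sD_s\,\dd s\le x+M_t$. Take expectations at bounded stopping times
$\tau_n\uparrow\infty$ that localize $M$. Monotone convergence gives
\begin{equation}
\label{eq:budget}
\Eb^{\Qb}[\Theta]=\Eb\int_0^\infty Y_tD_t\,\dd t\le x .
\end{equation}

\emph{Step 2. Jensen's inequality.}
By homogeneity,
$e^{-\delta t}U(D_t+\epsilon\done_t)=\psi^{-\eta}\,Y_t\done_t\,U(\Theta_t+\epsilon)$.
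As $U$ is concave and increasing, \eqref{eq:budget} implies
\begin{equation}
\label{eq:jensen}
J_\epsilon(x;u)=\psi^{-\eta}\,\Eb^{\Qb}\big[U(\Theta+\epsilon)\big]\le\psi^{-\eta}\,U(x+\epsilon).
\end{equation}
For $u=u_c^*$ we have $\Theta=x$ almost everywhere, so equality holds. Thus
$V_\epsilon(x)=J_\epsilon(x;u_c^*)=\psi^{-\eta}U(x+\epsilon)$. For $\epsilon=0$, this shows that
a constant strategy is optimal in $\Ac(x)\supset\Ac_c$ for every $x>0$. Hence
$V_c=\psi^{-\eta}U$.
\end{proof}

The value $U(0)=-\infty$ causes no difficulty in \eqref{eq:jensen}, which amounts to integrating
the tangent inequality
\begin{equation}
\label{eq:tangent}
U(s+\epsilon)\le U(x+\epsilon)+(x+\epsilon)^{-\eta}(s-x),\qquad s\ge0 .
\end{equation}

This completes the proof of the theorem. We add three consequences of the argument. The value
functions in the first two are those of Corollaries 4.2 and 4.3 of \cite{JXZ}.

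\begin{corollary}
\label{cor:power}
Under the hypotheses of Theorem \ref{thm:main}, $V(x)=V_c(x)=J(x;u_c^*)$ for all $x>0$. Every
optimal strategy pays $D=x\done$, $\Pb\otimes\dd t$-almost everywhere.
\end{corollary}

\begin{proof}
Take $\epsilon=0$. Inequality \eqref{eq:tangent} is strict for $s\ne x$, so equality in
\eqref{eq:jensen} forces $\Theta=x$ $\Qb$-almost everywhere. The density of $\Qb$ is positive.
\end{proof}

\begin{corollary}
\label{cor:log}
Let $\eta=1$ and $C\ge0$. Then, for all $x>0$ and $\epsilon\ge0$,
\[
V_\epsilon(x)=J_\epsilon(x;u_c^*)=V_c(x+\epsilon)
=\frac1\delta\ln\big(\delta(x+\epsilon)\big)+\frac{\gs-\delta}{\delta^2}.
\]
\end{corollary}

\begin{proof}
Here $\psi=\delta$ and $\Qb=\Pb\otimes\delta e^{-\delta t}\dd t$. Step 1 did not use $\eta\neq1$.
By \eqref{eq:X1}, $\ln\done$ is $\Qb$-integrable with mean $\ln\delta+(\gs-\delta)/\delta$. Since
$\delta J_\epsilon(x;u)=\Eb^{\Qb}[\ln\done]+\Eb^{\Qb}[\ln(\Theta+\epsilon)]$, we conclude as in
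Step 2.
\end{proof}

\begin{corollary}
\label{cor:negative}
Let $C<0$. Take $y^*:=(\Lambda/(\eta\sigma),0)$, and define $\gs$, $\psi$, $u_c^*$, and $\done$
from this pair. If $\psi>0$, the conclusions of Theorem \ref{thm:main} and Corollary
\ref{cor:power} hold for $\eta\ne1$, and that of Corollary \ref{cor:log} holds for $\eta=1$.
\end{corollary}

\begin{proof}
The proof of \eqref{eq:moment} is unchanged. Now $\nabla g(y^*)=(0,C)$, so the right side of
\eqref{eq:foc} becomes $r+C\kappa$, and the right side of \eqref{eq:product} gains the term
$C\kappa_tY_tX_t\,\dd t$. This term vanishes for $u_c^*$, so again $k+r=0$. It is non-positive
for every admissible strategy, so \eqref{eq:budget} persists. The remaining arguments do not
involve $C$.
\end{proof}

\subsection{Comparisons with Earlier Approaches}
\label{sub:comp}

The proof of \cite{JXZ}, which follows \cite{HHJ}, starts by optimizing the value of a constant
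strategy in all three variables. It then merges an arbitrary strategy with $\epsilon$ units of
the candidate and applies It\^o's formula to $V_c$ along the merged wealth. The drift is split
into two parts, and each is maximized. The local martingale is bounded below by a uniformly
integrable martingale, and a transversality condition is checked. Finally, $\epsilon\downarrow0$
gives $V=V_c$. Of these steps, we retain only the maximization of $g$ and one moment of $\xone$.
The others disappear because the competing wealth $X$ enters our proof linearly:
\begin{itemize}
\item No function that is singular at zero is applied to $X$, so ruin needs no attention.
\item The terminal term $Y_tX_t$ is non-negative for every $\eta$ and is simply discarded. This
replaces transversality.
\item Only the increasing process $\int_0^tY_sD_s\,\dd s$ is passed to the limit, so uniform
integrability is not needed.
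\end{itemize}

\cite{BDFG} also prove a budget inequality, but use it to show that the value function is not
identically zero. They identify the value through the dynamic programming principle and the HJB
equation. In our proof, \eqref{eq:budget} gives the value at once.

In the martingale method as used by \cite{CS}, one introduces a family of deflators, inverts the
marginal utility, and chooses a Lagrange multiplier. A strategy is then recovered from a backward
equation, by martingale representation. None of this is needed here. Our proof is nearest to the
bare form of that method, in which one takes marginal utility along the candidate as the deflator
and applies the tangent inequality. It shares that idea, and the saving is in the verifications.
The bare form must show that the deflator has drift $-r$, that the candidate exhausts the budget,
and that its value is $\psi^{-\eta}U(x)$. All three follow above from the one identity
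\eqref{eq:moment}, once \eqref{eq:foc} has shown that the drift in \eqref{eq:product} is the same
for every strategy.

\begin{remark}
The budget inequality \eqref{eq:budget} is in fact equivalent to the upper bound in the theorem.
Indeed, for $s\ge0$,
\[
\epsilon^{\eta}\big(U(s+\epsilon)-U(\epsilon)\big)=\int_0^s(1+w/\epsilon)^{-\eta}\,\dd w
\;\uparrow\;s\qquad\text{as }\epsilon\uparrow\infty .
\]
So if \eqref{eq:jensen} holds for all $\epsilon>0$, monotone convergence returns
$\Eb^{\Qb}[\Theta]\le x$. The perturbation theorem is thus a nonlinear restatement of one linear
inequality, which Step 1 proves directly.
\end{remark}

Our argument relies on the objective being an integral of a concave function of the dividend
rate. The perturbation approach remains useful beyond this setting, for example under recursive
preferences; see \cite{BL}.

\section{Conclusions}
\label{sec:con}

For power utility with $C\ge0$ and $\psi>0$, the theorem of \cite{JXZ} follows from a moment
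identity, a product rule, and Jensen's inequality. The proof makes no distinction between
$\eta<1$ and $\eta>1$, or between $\epsilon>0$ and $\epsilon=0$. With minor changes it covers log
utility and, as long as $\psi>0$, the case $C<0$.

\begin{thebibliography}{99}

\bibitem[Bayraktar and Lawless(2026)]{BL}
Bayraktar, E. and Lawless, E. (2026).
Infinite horizon optimal consumption: Intertemporal hedging under Epstein--Zin preferences.
arXiv:2606.02945.

\bibitem[Biffis et~al.(2025)]{BDFG}
Biffis, E., Di~Girolami, C., Federico, S., and Gozzi, F. (2025).
High risk aversion Merton's problem without transversality conditions.
arXiv:2508.02596.

\bibitem[Castillo and Serrano(2018)]{CS}
Castillo, C. and Serrano, R. (2018).
Optimal continuous-time ALM for insurers: A martingale approach.
arXiv:1810.08466, version of October 2018.

\bibitem[Cox and Huang(1989)]{CH}
Cox, J.~C. and Huang, C.-F. (1989).
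Optimal consumption and portfolio policies when asset prices follow a diffusion process.
\emph{Journal of Economic Theory}, 49(1):33--83.

\bibitem[Davis and Norman(1990)]{DN}
Davis, M.~H.~A. and Norman, A.~R. (1990).
Portfolio selection with transaction costs.
\emph{Mathematics of Operations Research}, 15(4):676--713.

\bibitem[Duffie and Skiadas(1994)]{DS}
Duffie, D. and Skiadas, C. (1994).
Continuous-time security pricing: A utility gradient approach.
\emph{Journal of Mathematical Economics}, 23(2):107--131.

\bibitem[Guasoni and Robertson(2012)]{GR}
Guasoni, P. and Robertson, S. (2012).
Portfolios and risk premia for the long run.
\emph{Annals of Applied Probability}, 22(1):239--284.

\bibitem[Herdegen et~al.(2021)]{HHJ}
Herdegen, M., Hobson, D., and Jerome, J. (2021).
An elementary approach to the Merton problem.
\emph{Mathematical Finance}, 31(4):1218--1239.

\bibitem[Jin et~al.(2022)]{JXZ}
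Jin, Z., Xu, Z.~Q., and Zou, B. (2022).
A perturbation approach to optimal investment, liability ratio, and dividend strategies.
\emph{Scandinavian Actuarial Journal}. Statement numbers refer to arXiv:2012.06703.

\bibitem[Kallsen(2000)]{Kallsen}
Kallsen, J. (2000).
Optimal portfolios for exponential L\'evy processes.
\emph{Mathematical Methods of Operations Research}, 51(3):357--374.

\bibitem[Karatzas et~al.(1986)]{KLSS}
Karatzas, I., Lehoczky, J.~P., Sethi, S.~P., and Shreve, S.~E. (1986).
Explicit solution of a general consumption/investment problem.
\emph{Mathematics of Operations Research}, 11(2):261--294.

\bibitem[Karatzas et~al.(1987)]{KLS}
Karatzas, I., Lehoczky, J.~P., and Shreve, S.~E. (1987).
Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon.
\emph{SIAM Journal on Control and Optimization}, 25(6):1557--1586.

\bibitem[Kramkov and S\^{\i}rbu(2006)]{KS}
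Kramkov, D. and S\^{\i}rbu, M. (2006).
On the two-times differentiability of the value functions in the problem of optimal investment
in incomplete markets.
\emph{Annals of Applied Probability}, 16(3):1352--1384.

\bibitem[Merton(1969)]{Merton}
Merton, R.~C. (1969).
Lifetime portfolio selection under uncertainty: The continuous-time case.
\emph{Review of Economics and Statistics}, 51(3):247--257.

\bibitem[Nutz(2012)]{Nutz}
Nutz, M. (2012).
The Bellman equation for power utility maximization with semimartingales.
\emph{Annals of Applied Probability}, 22(1):363--406.

\bibitem[Protter(2005)]{Protter}
Protter, P.~E. (2005).
\emph{Stochastic Integration and Differential Equations}, 2nd edition. Springer.

\bibitem[Schmidli(2007)]{Schmidli}
Schmidli, H. (2007).
\emph{Stochastic Control in Insurance}. Springer.

\bibitem[Zou and Cadenillas(2014)]{ZC}
Zou, B. and Cadenillas, A. (2014).
Optimal investment and risk control policies for an insurer: Expected utility maximization.
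\emph{Insurance: Mathematics and Economics}, 58:57--67.

\end{thebibliography}

\end{document}
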